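# Minimax rates for nonparametric learning from ψ-weakly dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**: The ψ-weak dependence conditions of Doukhan and Louhichi cover many time series that are not mixing. Existing risk bounds under these conditions are upper bounds, and it was not known how much dependence a learner can tolerate. This paper considers regression, classification and density estimation with an $s$-smooth target in dimension $d$, when the dependence coefficients decay like $r^{-a}$. We determine the minimax exponent for every $a>0$, every $s$ and $d$, and each of the four usual conditions $\theta,\eta,\kappa,\lambda$. The exponent of the independent case is preserved if and only if $a\ge 1+2/d$ for $\kappa$ and $\lambda$, and if and only if $a\ge\max(1,1/2+1/d)$ for $\theta$ and $\eta$. In particular, summable coefficients can slow down learning by a power of the sample size, even with i.i.d. inputs. The upper and lower bounds match up to constants above these thresholds, and up to logarithmic factors in all cases. No assumption is made on joint densities. An application to Bernoulli shifts is given.

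## 1 Introduction

Nonparametric learning from independent and identically distributed (i.i.d.) observations is well understood. For a target of smoothness $s$ in dimension $d$, the optimal rate is $n^{-s/(2s+d)}$, both for the regression error [22] and for the excess classification risk [25]. Many results extend this theory to mixing processes, see for instance [24], [20], [4], [14]. Mixing is restrictive, however: it fails for an autoregression of order one with Bernoulli innovations [1]. Doukhan and Louhichi [7] therefore proposed to control only the covariances between *Lipschitz* functions of the past and of the future. The resulting ψ-weak dependence conditions hold for Bernoulli shifts, associated processes and many models with infinite memory, see [5].

We observe $D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ from a stationary and ergodic process $\{Z_t=(X_t,Y_t),\,t\in\mathbb Z\}$ with values in $\mathcal Z=[0,1]^d\times[-1,1]$. The target is $m(x)=\mathbb E[Y_0\mid X_0=x]$. The error of an estimator $\widehat m_n$ is measured in $L^1(\mu)$ or $L^2(\mu)$, where $\mu$ is the law of $X_0$. For a classifier $g:[0,1]^d\to\{-1,1\}$, set
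$$\mathcal E(g)=\int |m(x)|\,\mathbf 1\{g(x)m(x)<0\}\,\mu(dx).$$
When $Y_0\in\{-1,1\}$, this is the error probability of $g$ minus the Bayes error. We have
$$\mathcal E(\operatorname{sign}\widehat m_n)\le\|\widehat m_n-m\|_{L^1(\mu)}\le\|\widehat m_n-m\|_{L^2(\mu)}.\tag{1.1}$$
We ask how fast these errors can tend to zero when the dependence coefficients are of order $r^{-a}$.

Density estimation under ψ-weak dependence is studied in [8] and [18], and kernel regression in [2]. These works recover the behaviour of the i.i.d. case when the coefficients decay fast enough, under additional conditions on the joint laws. Excess risk bounds for empirical risk minimizers and deep networks are given in [6], [12] and [13]. They allow general losses and provide upper bounds. Regression under the related coupling condition of exponential τ-mixing is treated in [9]. Minimax rates with dependent errors are obtained in [26] for Gaussian errors independent of the inputs. To our knowledge, no lower bound reflecting the dependence was available for any of the four conditions, and the smallest $a$ that preserves the i.i.d. rate was unknown.

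This work settles the question. The main contributions are the following.

1. We prove that the minimax $L^1$ error and the minimax excess classification risk are of order $n^{-1/e_\psi}$, up to logarithmic factors. With
$$e_1(a)=\max\Big(2,\frac2a\Big)+\frac1s\max\Big(d,\frac{d+2}a\Big),\qquad e_2(a)=\max\Big(2,1+\frac1a\Big)+\frac1s\max\Big(d,\frac1a\Big),$$
the exponent is
   - $e_\psi=e_1(a)$ under $\kappa$- or $\lambda$-weak dependence;
   - $e_\psi=\max\{e_1(2a),e_2(a)\}$ under $\theta$- or $\eta$-weak dependence.
2. We show that the same exponents govern density estimation in $L^1$.

The upper bound for $\theta$ and $\eta$ is the delicate part. It rests on a moment inequality for a Huber-type function of localized sums (Proposition 5.4), which we obtain by testing the dependence against nonlinear functions of whole blocks.

Section 2 gives the assumptions and the estimator. Section 3 states the minimax bounds. Section 4 deals with density estimation and Bernoulli shifts, and Section 5 contains the proofs.

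## 2 Notations, assumptions and local polynomial predictors

### 2.1 Notations and assumptions

The following conventions are used throughout.

- $\mathcal Z$ carries the maximum norm $\|\cdot\|$, and a product of copies of $\mathcal Z$ carries the sum of the distances. $\operatorname{Lip}(g)$ is the Lipschitz constant of $g$.
- A *scale* is a number $\rho=2^{-i}$ with $i\ge0$ an integer. $\mathcal Q_\rho$ is the partition of $[0,1]^d$ into $\rho^{-d}$ cubes of side $\rho$.
- $\sum^*_{k\le n}$ is a sum over the powers of two $k=1,2,4,\dots$ not exceeding $n$.
- For $s,\mathcal K>0$, $\mathcal C^{s,\mathcal K}$ is the Hölder ball on $[0,1]^d$. Its elements have partial derivatives of order at most $\lceil s\rceil-1$ bounded by $\mathcal K$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $\mathcal K$.
- $x\lesssim y$ means $x\le Cy$. Here and below, the constants $C,c$ depend only on $d$ and on the parameters in (A1)–(A3).

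**Definition 2.1** ([7], [5]). The process $(Z_t)$ is ψ-weakly dependent with coefficients $(\epsilon(r))_{r\ge1}$ if
$$\big|\operatorname{Cov}\big(g_1(Z_{s_1},\dots,Z_{s_u}),\,g_2(Z_{t_1},\dots,Z_{t_v})\big)\big|\le\psi(\operatorname{Lip}(g_1),\operatorname{Lip}(g_2),u,v)\,\epsilon(r)$$
for all Lipschitz functions $g_1,g_2$ bounded by $1$ and all $s_1\le\dots\le s_u<s_u+r\le t_1\le\dots\le t_v$.

The four usual choices of $\psi(L_1,L_2,u,v)$ are

- $vL_2$ ($\theta$-weak dependence);
- $uL_1+vL_2$ ($\eta$-weak dependence);
- $uvL_1L_2$ ($\kappa$-weak dependence);
- $uL_1+vL_2+uvL_1L_2$ ($\lambda$-weak dependence).

With the same coefficients, $\theta$ implies $\eta$ and $\kappa$ implies $\lambda$. We make three assumptions.

**(A1)**: $X_0$ has a density with values in $[c_-,c_+]$, where $0<c_-\le1\le c_+$.

**(A2)**: $m\in\mathcal C^{s,\mathcal K}$.

**(A3)**: $(Z_t)$ is stationary, ergodic and ψ-weakly dependent with $\epsilon(r)=c_0r^{-a}$, where $a,c_0>0$.

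Let $\mathcal P_\psi$ be the set of laws of processes satisfying (A1)–(A3).

### 2.2 Local polynomial predictors

We take $n$ to be a power of two. Otherwise, fewer than half of the observations are discarded.

Let $\mathbf p(u)$ be the vector of monomials in $u\in\mathbb R^d$ of degree at most $\lceil s\rceil-1$. Let $\chi(u)$ be the distance from $u$ to the complement of $[0,1]^d$. Fix a scale $h$. For $Q\in\mathcal Q_h$ with lower corner $x_Q$, put $u_t=(X_t-x_Q)/h$ and
$$\widehat G_Q=\frac1{nh^d}\sum_{t=1}^n\chi(u_t)\,\mathbf p(u_t)\mathbf p(u_t)^T,\qquad \widehat c_Q=\frac1{nh^d}\sum_{t=1}^n\chi(u_t)\,\mathbf p(u_t)\,Y_t .$$
Let $\widehat\beta_Q$ minimize the Euclidean norm $|\widehat G_Q\beta-\widehat c_Q|$ over vectors $\beta$ with entries in $[-\mathcal K,\mathcal K]$, ties being broken by least norm. The predictor is
$$\widehat m_n(x)=\widehat\beta_Q^{\,T}\,\mathbf p\big((x-x_Q)/h\big),\qquad x\in Q.\tag{2.1}$$
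The weight $\chi$ makes every summand a Lipschitz function of $Z_t$.

## 3 Minimax risk bounds

The exponent $e_\psi$ is defined in Section 1. Set
$$a^*=1+\frac2d\quad\text{for }\kappa,\lambda,\qquad\qquad a^*=\max\Big(1,\frac12+\frac1d\Big)\quad\text{for }\theta,\eta .$$
Then $e_\psi=2+d/s$ if $a\ge a^*$, and $e_\psi>2+d/s$ if $a<a^*$.

**Theorem 3.1.** *Let $\psi$ be any of the four choices, let $n\ge2$, and let $h$ be the smallest scale with $h^s\ge n^{-1/e_\psi}$. The predictor (2.1) satisfies*
$$\sup_{\mathcal P_\psi}\mathbb E\|\widehat m_n-m\|_{L^1(\mu)}\le C\,n^{-1/e_\psi}(\log n)^{c}.$$
*The same bound holds for $(\mathbb E\|\widehat m_n-m\|^2_{L^2(\mu)})^{1/2}$ in the cases $\kappa,\lambda$, and in the cases $\theta,\eta$ when $a\ge1$. One can take $c=0$ whenever $a>a^*$. In the cases $\kappa,\lambda$, one can take $c=0$ for all $a\notin\{1,1+2/d\}$.*

**Theorem 3.2.** *For each of the four choices of $\psi$ there is $c>0$ such that, for all $n\ge1$,*
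$$\inf_{\widehat g_n}\ \sup_{\mathcal P_\psi}\ \mathbb E\,\mathcal E(\widehat g_n)\ge c\,n^{-1/e_\psi},$$
*where the infimum is over all classifiers built from $D_n$. The bound already holds for binary outputs and uniform $\mu$. In the cases $\kappa,\lambda$, it holds even when the inputs $X_t$ are i.i.d.*

By (1.1), the lower bound applies to the $L^1$ and $L^2$ errors, and the upper bound applies to classification.

**Remark 3.3.**

1. For $a>a^*$, the minimax mean squared error is exactly of order $n^{-2s/(2s+d)}$. For $a<a^*$, every method is slower by a power of $n$. The threshold does not depend on $s$.
2. For $a>1$, the empirical mean of any fixed Lipschitz function has variance $O(1/n)$. Learning can nevertheless be slower than with independent data. For example, take $d=s=1$, i.i.d. inputs and $\kappa$-coefficients $r^{-2}$. The minimax rate is then $n^{-2/7}$ rather than $n^{-1/3}$.
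3. Let $\mathcal H$ be a class that approximates $\mathcal C^{s,\mathcal K}$ uniformly within $O(n^{-1/e_\psi})$, such as the sparse ReLU networks of [21]. By the triangle inequality, an element of $\mathcal H$ that is nearly closest to $\widehat m_n$ in the corresponding Lebesgue norm attains the same rates. We make no claim about empirical risk minimizers.
4. We do not determine the logarithmic factors in the cases where Theorem 3.1 has them. We also leave open the $L^2$ rate for $\theta,\eta$ with $a<1$.

## 4 Nonparametric density estimation

Suppose that only $X_1,\dots,X_n$ are observed. Let $\mathcal D_\psi$ be the set of laws of $[0,1]^d$-valued processes that satisfy (A3) and whose marginal density $p$ belongs to $\mathcal C^{s,\mathcal K}$, with $\mathcal K>1$.

**Theorem 4.1.** *For each of the four choices of $\psi$ and all $n\ge2$,*
$$n^{-1/e_\psi}\lesssim\inf_{\widehat p_n}\sup_{\mathcal D_\psi}\mathbb E\int|\widehat p_n-p|\lesssim n^{-1/e_\psi}(\log n)^c,$$
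*with $c=0$ in the same cases as in Theorem 3.1.*

### Application to Bernoulli shifts

Let $(\xi_t)$ be i.i.d. and integrable, and consider the $\mathcal Z$-valued process $Z_t=\Xi((\xi_{t-j})_{j\in\mathbb Z})$, where
$$\|\Xi(w)-\Xi(w')\|\le\sum_j\alpha_j|w_j-w'_j|,\qquad \alpha_j=O(|j|^{-1-a}).$$
Replacing $\xi_{t-j}$ by $0$ for $|j|\ge r/2$ changes $Z_t$ by $O(r^{-a})$ in mean. It also makes the two groups of variables in Definition 2.1 independent. So (A3) holds for $\eta$, as observed in [7]. Under (A1) and (A2), the i.i.d. rate is therefore attained for $a>1$ when $d\ge2$, and for $a>3/2$ when $d=1$. The shift may be noncausal, the innovations may be discrete, and the pairs $(X_0,X_r)$ need not have densities.

## 5 Proofs of the main results

### 5.1 Localized sums under λ-weak dependence

For a scale $\rho$, a *$\rho$-family* is a vector $f=(f_Q)_{Q\in\mathcal Q_\rho}$ of functions on $\mathcal Z$ such that
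$$|f_Q|\le1,\qquad\operatorname{Lip}(f_Q)\le1/\rho,\qquad f_Q(x,y)=0\ \text{ if }\operatorname{dist}(x,Q)\ge\rho .$$
At most $3^d$ components are nonzero at any point. With $c_d=2\cdot3^d$, this gives
$$\|f(z)\|_1\le3^d,\qquad\|f(z)-f(z')\|_1\le\frac{c_d}{\rho}\|z-z'\|,\qquad\mathbb E|f_Q(Z_0)|\le3^dc_+\rho^d.\tag{5.1}$$
The *tents* $\varphi_Q(x)=(1-\operatorname{dist}(x,Q)/\rho)_+$ form a $\rho$-family. If $f$ is a $\rho$-family and $J\in\mathcal Q_{\rho'}$ with $\rho'\ge2\rho$, then $\varphi_J\ge1/2$ wherever some $f_Q$ with $Q\subset J$ is nonzero. Hence
$$\sum_{Q\subset J}|f_Q|\le c_d\,\varphi_J.\tag{5.2}$$

Fix a scale $h$. For an $h$-family $f$, set
$$T_Q=\sum_{t=1}^n\big(f_Q(Z_t)-\mathbb Ef_Q(Z_0)\big),\qquad b_a(k)=k\min\big\{k^{-a}h^{-2},\,k^{-ad/(d+2)}\big\}.$$
Sections 5.1 and 5.2 use only (A3) and the upper bound in (A1).

**Proposition 5.1.** *Under $\lambda$-weak dependence, $\sum_Q\mathbb ET_Q^2\lesssim n\sum^*_{k\le n}b_a(k)$.*

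*Proof.* For a $\rho$-family $f$, let $C_f(r)=\sum_Q\operatorname{Cov}(f_Q(Z_0),f_Q(Z_r))$. We use independent random signs $\sigma_Q$, as is done for strong mixing in [20, Chapter 1]. The number $C_f(r)$ is the average over the signs of the lag-$r$ covariance of $\sum_Q\sigma_Qf_Q$. By (5.1) and (A3),
$$|C_f(r)|\lesssim r^{-a}\rho^{-2},\qquad r\ge1 .\tag{5.3}$$

Now let $f$ be an $h$-family, and let $\rho$ be the scale with $\rho\le r^{-a/(d+2)}<2\rho$. If $\rho\le h$, then (5.3) gives $C_f(r)\lesssim r^{-a}h^{-2}\lesssim b_a(r)/r$. If $\rho\ge2h$, we use (5.2) and then (5.3) for the tents at scale $\rho$:
$$C_f(r)\le\sum_Q\mathbb E|f_Q(Z_0)f_Q(Z_r)|\le c_d^2\sum_{J\in\mathcal Q_\rho}\mathbb E[\varphi_J(X_0)\varphi_J(X_r)]\lesssim\rho^d+r^{-a}\rho^{-2}\lesssim \frac{b_a(r)}r .$$
Finally, $\sum_Q\mathbb ET_Q^2=nC_f(0)+2\sum_{r=1}^{n-1}(n-r)C_f(r)$. The claim follows because $C_f(0)\le3^d$, $b_a(1)=1$ and $b_a(r)/r$ is nonincreasing. ∎

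### 5.2 Localized sums under η-weak dependence

Under $\eta$-weak dependence, the preceding argument gives the i.i.d. order only for $a>1+1/d$. To go further, we work with blocks of observations.

**A Huber-type function.** Fix $\tau\ge1$. Let $(\sigma_i)_{i\in\mathbb Z}$ be independent signs and let $\vartheta$ be an independent uniform variable on $[0,1]$. Define the random $1$-Lipschitz function
$$B(x)=\int_0^x\sigma_{\lfloor v/\tau+\vartheta\rfloor}\,dv .$$
The randomly shifted grid produces the triangular kernel, as in [19]. Writing $\mathbb E_B$ for the expectation over $B$, we get
$$\Gamma(x,y):=\mathbb E_B[B(x)B(y)]=\int_0^x\!\!\int_0^y\Big(1-\frac{|u-v|}\tau\Big)_+dv\,du .$$
The function $H(x)=\Gamma(x,x)$ equals $x^2-|x|^3/(3\tau)$ for $|x|\le\tau$ and $\tau|x|-\tau^2/3$ otherwise. It is a smooth version of the Huber loss [10]. It is even and convex, with $H''(x)=2(1-|x|/\tau)_+$ and
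$$\tfrac23\min(x^2,\tau|x|)\le H(x)\le\min(x^2,\tau|x|).\tag{5.4}$$
Since $B$ has stationary increments,
$$H(x-y)=\mathbb E_B(B(x)-B(y))^2=H(x)+H(y)-2\Gamma(x,y).$$
In particular, $\sqrt H$ is subadditive.

For $x,y\ge0$, put $\Gamma_0(x,y)=\min(xy,\tau x,\tau y)$. Then
$$|\Gamma(\pm x,\pm y)|\le\Gamma_0(x,y)\le4\,\Gamma(x,y).\tag{5.5}$$
The first inequality holds because the kernel is at most $1$ and has integral $\tau$. For the second, assume $x\le y$. For each $u\in[0,x]$, the inner integral is then at least $\min(y,\tau)/4$.

For vectors $x,x'$ indexed by a finite set, and independent copies $B_Q$ of $B$, define
$$\Phi(x)=\sum_QH(x_Q),\qquad K(x,x')=\sum_Q\Gamma(x_Q,x'_Q),\qquad F(x)=\sum_QB_Q(x_Q).$$
The random function $F$ is $1$-Lipschitz for the $\ell^1$ norm, and
$$\mathbb E_B[F(x)F(x')]=K(x,x'),\qquad\mathbb E_BF(x)^4\le7\,\Phi(x)^2.\tag{5.6}$$
Indeed, given the shifts, $F(x)$ is a sum of independent signs whose squared coefficients add up to at most $\sum_Q\min(x_Q^2,\tau|x_Q|)\le\frac32\Phi(x)$.

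**Blocks.** Let $(\widetilde Z_t)$ be an independent copy of $(Z_t)$. A *block* $\mathbf z$ consists of $k$ consecutive pairs $(Z_t,\widetilde Z_t)$. Let $\mathbf z'$ be a block that starts at least $q\ge1$ steps after the end of $\mathbf z$. For bounded Lipschitz functions $g_1,g_2$,
$$|\operatorname{Cov}(g_1(\mathbf z),g_2(\mathbf z'))|\le2c_0\,k\,q^{-a}\big(\operatorname{Lip}(g_1)\|g_2\|_\infty+\operatorname{Lip}(g_2)\|g_1\|_\infty\big).\tag{5.7}$$
To see this, condition on $\widetilde Z$. Then apply (A3) to the conditional covariance and to the covariance of the conditional means.

**Lemma 5.2.** *Let $\mathbf z,\mathbf z'$ be as above, and let $\mathbf z''$ be a copy of $\mathbf z'$ independent of $\mathbf z$. Let $U,V$ be vector-valued functions of a block that are $L$-Lipschitz into $\ell^1$. Let $\Psi$ be a bounded Lipschitz function with $\Psi\ge\max(\Phi\circ U,\Phi\circ V)$, and let $E_0>0$ satisfy $E_0\ge\mathbb E\Psi(\mathbf z)$. Then, for every $M\ge1$,*
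$$\big|\mathbb EK(U(\mathbf z),V(\mathbf z'))-\mathbb EK(U(\mathbf z),V(\mathbf z''))\big|\lesssim\frac{E_0}M+M^7(kLq^{-a})^2+Mkq^{-a}\operatorname{Lip}(\Psi)\log\Big(2+\frac{\|\Psi\|_\infty}{E_0}\Big).$$

*Proof.* Let $\overline F$ be $F$ clipped to $[-A,A]$, where $A=M^3\sqrt{E_0}$. Set $\overline K(x,x')=\mathbb E_B[\overline F(x)\overline F(x')]$. We apply (5.7) for each realization of $F$. This shows that the difference in the lemma, with $\overline K$ in place of $K$, is
$$\lesssim kLq^{-a}A\le E_0/M+M^7(kLq^{-a})^2 .$$

It remains to bound $\mathbb E|K-\overline K|$ at $(U(\mathbf z),V(\mathbf z'))$. The same argument applies to $\mathbf z''$. Let $\Psi_-$ and $\Psi_+$ be the smaller and the larger of $\Psi(\mathbf z)$ and $\Psi(\mathbf z')$. We have $|\overline F|\le|F|$ and $|F-\overline F|\le\min(|F|,F^2/A)$. By (5.6) and the Cauchy–Schwarz inequality,
$$|K-\overline K|\le6\sqrt{\Psi_-\Psi_+}\,\min\big(1,\sqrt{\Psi_+}/A\big).$$
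If $\Psi_+\le M^4E_0$ or $\Psi_-\le\Psi_+/M^2$, the right-hand side is at most $6\Psi_+/M$. Otherwise $\Psi_-\ge M^2E_0$ and $\sqrt{\Psi_-\Psi_+}\le M\Psi_-$. Therefore
$$\mathbb E|K-\overline K|\lesssim E_0/M+M\,\mathbb E\big[\Psi_-\mathbf 1\{\Psi_-\ge M^2E_0\}\big].$$

For $y>0$, compose $\Psi$ with the function that is $0$ below $y/2$, is $1$ above $y$, and is linear in between. By (5.7) and Markov's inequality,
$$\mathbb P(\Psi_-\ge y)\lesssim E_0^2/y^2+kq^{-a}\operatorname{Lip}(\Psi)/y .$$
Multiply by $2y$ and sum over the values $y=2^iM^2E_0\le\|\Psi\|_\infty$, $i\ge0$. This gives
$$\mathbb E\big[\Psi_-\mathbf 1\{\Psi_-\ge M^2E_0\}\big]\lesssim E_0/M^2+kq^{-a}\operatorname{Lip}(\Psi)\log(2+\|\Psi\|_\infty/E_0),$$
and the lemma follows. ∎

We next construct a majorant $\Psi$ with a small Lipschitz constant. For a family $f$ and a block of length $k$, define
$$S(f)=\sum_t\big(f(Z_t)-f(\widetilde Z_t)\big),\qquad N_J=\sum_t\big(\varphi_J(X_t)+\varphi_J(\widetilde X_t)\big),\qquad N^\rho=(N_J)_{J\in\mathcal Q_\rho},$$
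where the sums run over the block. Let $\Omega(k)$ be the supremum of $\mathbb E\Phi(S(f))$ over all scales $\rho\ge h$ and all $\rho$-families $f$. By (5.1), $\Omega(k)\lesssim k^2$. The subadditivity of $\sqrt H$, Jensen's inequality and (5.1) give, for $\rho\ge h$ and $J\in\mathcal Q_\rho$,
$$\mathbb E\Phi(N^\rho-\mathbb EN^\rho)\le4\,\Omega(k),\qquad\mathbb EN_J\le c_dc_+k\rho^d.\tag{5.8}$$
Put
$$\Lambda_k=1+\log k,\qquad\omega(k)=\min\{k,\ \tau^{1-1/d}k^{1/d},\ \tau/h\}.$$

**Lemma 5.3.** *Let $\rho\ge h$, and let $U$ be either $N^\rho$ or $S(f)$ for a $\rho$-family $f$. There is a function $\Psi\ge\Phi\circ U$ such that*
$$\|\Psi\|_\infty\lesssim k^2,\qquad\operatorname{Lip}(\Psi)\lesssim\Lambda_k\,\omega(k),\qquad\mathbb E\Psi\lesssim\mathbb E\Phi(U)+k+\Lambda_k\,\Omega(k).$$

*Proof.* We have $|U_Q|\le2k$ and $\|U\|_1\le c_dk$. By Taylor's formula,
$$\Phi(U)=\int_0^{\min(\tau,2k)}H''(\ell)\,\Phi_\ell\,d\ell,\qquad\text{where }\ \Phi_\ell=\sum_Q(|U_Q|-\ell)_+ .$$
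We define $\Psi$ by the same integral, with $\Phi_\ell$ replaced by a majorant $\Psi_\ell$. For $\ell\le1$, take the constant $\Psi_\ell=c_dk$. For $1<\ell\le\min(\tau,2k)$, let $\rho_\ell$ be the largest scale with $2c_d^2c_+k\rho_\ell^d\le\ell$. Note that $1/\rho_\ell\lesssim(k/\ell)^{1/d}$.

- If $\rho_\ell\le\rho$, take $\Psi_\ell=\Phi_\ell$.
- If $\rho_\ell\ge2\rho$, take $\Psi_\ell=\sum_{J\in\mathcal Q_{\rho_\ell}}(c_dN_J-\ell)_+$.

In the second case, $\Psi_\ell\ge\Phi_\ell$ by (5.2) and the superadditivity of $x\mapsto(x-\ell)_+$ on $[0,\infty)$. Moreover, $c_d\mathbb EN_J\le\ell/2$ and $\ell\le\tau$. So, with $x=N_J-\mathbb EN_J$, (5.4) gives
$$(c_dN_J-\ell)_+\le c_d\,x\,\mathbf 1\{x\ge\ell/(2c_d)\}\lesssim H(x)/\ell .$$
By (5.8), $\mathbb E\Psi_\ell\lesssim\Omega(k)/\ell$ in this case. Integrating over $\ell$ gives the bound on $\mathbb E\Psi$.

In both cases, (5.1) gives $\Psi_\ell\lesssim k$ and
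$$\operatorname{Lip}(\Psi_\ell)\lesssim1/\max(\rho,\rho_\ell)\lesssim\min\{(k/\ell)^{1/d},1/h\}.$$
The other two bounds follow by integration, using $\int_1^x\ell^{-1/d}d\ell\le x^{1-1/d}\log x$. ∎

**Proposition 5.4.** *Assume $\eta$-weak dependence. Let $n$ be a power of two, $\gamma=1/(8+4a)$ and $\overline b(k)=b_{2a}(k)+k^{-a}\omega(k)$. For every $h$-family and every $\tau\ge1$,*
$$\sum_Q\mathbb EH(T_Q)\lesssim n\Big(\sum\nolimits^*_{k\le n}\big(\Lambda_k^9\,\overline b(k)\big)^\gamma\Big)^{1/\gamma}.$$

*Proof.* By Jensen's inequality, the left-hand side is at most $\Omega(n)$. For $k$ a power of two, let $\Theta(k)$ be the maximum of $1$ and of the ratios $\Omega(q)/q$ over the powers of two $q\le k$. We bound $\Theta(n)$ by doubling the block length with a small gap. This scheme is classical for variances of ρ-mixing sums [11], [17].

**Step 1: Bounding the cross term.** Let $f$ be a $\rho$-family with $\rho\ge h$. Let $S,S'$ be the values of $S(f)$ on the blocks $\mathbf z,\mathbf z'$, with $1\le q\le k$. We claim that, for all $M\ge1$,
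$$-\mathbb EK(S,-S')\lesssim\frac{\Lambda_k}M\,k\,\Theta(k)+M^7\Big(\frac kq\Big)^{2a}\Lambda_k^2\;k\,\overline b(k).\tag{5.9}$$
Let $\rho_*$ be the scale with $\rho_*\le k^{-2a/(d+2)}<2\rho_*$. Then
$$k^{2-2a}/\max(h,\rho_*)^2\lesssim k\,b_{2a}(k).\tag{5.10}$$

Suppose first that $\rho\ge\rho_*$. Apply Lemma 5.2 with $U=S(f)$, $V=-S(f)$, $L\lesssim1/\rho$, the majorant of Lemma 5.3, and $E_0=C\Lambda_kk\Theta(k)$. The logarithm in Lemma 5.2 is then $\lesssim\Lambda_k$. Since $S$ is symmetric, the term with independent blocks equals $\mathbb E_B[(\mathbb EF(S))^2]\ge0$, where the inner expectation is over $S$ only. Together with (5.10), this proves (5.9).

Suppose now that $\rho_*\ge2\rho$. Let $N,N'$ be the values of $N^{\rho_*}$ on the two blocks. The function $\Gamma_0$ is nondecreasing in each argument and satisfies $\sum_i\Gamma_0(x_i,y_i)\le\Gamma_0(\sum_ix_i,\sum_iy_i)$. So (5.2) and (5.5) give
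$$|K(S,-S')|\le\sum_J\Gamma_0(c_dN_J,c_dN'_J)\le4c_d^2\,K(N,N').$$
By (5.8), $\mathbb E\Phi(N)\lesssim\Omega(k)+k^2\rho_*^d$. Apply Lemma 5.2 with $U=V=N^{\rho_*}$, $L\lesssim1/\rho_*$, the majorant of Lemma 5.3, and $E_0=C(\Lambda_kk\Theta(k)+k^2\rho_*^d)$. The term with independent blocks is at most $\sum_J(\mathbb EN_J)^2\lesssim k^2\rho_*^d$. Since $k^2\rho_*^d\le k^{2-2a}/\rho_*^2$ and $\rho_*>h$, (5.9) again follows from (5.10).

**Step 2: Doubling the block length.** We show that, for all $R\ge1$,
$$\Theta(2k)\le(1+C/R)\,\Theta(k)+CR^{7+4a}\Lambda_k^9\,\overline b(k).\tag{5.11}$$
If $k<R^2$, this holds because $\Theta(2k)\lesssim k$ and $\overline b(k)\ge k^{-a}$.

If $k\ge R^2$, let $q$ be the largest power of two not exceeding $k/R^2$. Let $S$ and $S'$ be the sums over $[1,k]$ and $[k+q+1,2k+q]$. The sum $S''$ over $[1,2k]$ is $S+S'$, plus the sum over $[k+1,k+q]$, minus the sum over $[2k+1,2k+q]$. The functional $(\mathbb E\Phi(\cdot))^{1/2}$ satisfies the triangle inequality, because $\sqrt H$ is subadditive. Hence
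$$\mathbb E\Phi(S'')\le(1+1/R)\,\mathbb E\Phi(S+S')+4(1+R)\,\Omega(q).$$
The last term is at most $8k\Theta(k)/R$. Also,
$$\mathbb E\Phi(S+S')=2\,\mathbb E\Phi(S)-2\,\mathbb EK(S,-S')\le2k\Theta(k)-2\,\mathbb EK(S,-S').$$
Use (5.9) with $M=R\Lambda_k$ and $k/q\le2R^2$. Taking the supremum over $\rho$ and $f$ and dividing by $2k$ gives (5.11).

**Step 3: Iteration.** Set $x_k=\Lambda_k^9\overline b(k)$ and $\Sigma=\sum^*_{k\le n}x_k^\gamma\ge1$. At block length $k$, use (5.11) with $R_k=\Sigma/x_k^\gamma\ge1$. Then
$$\sum\nolimits^*_{k\le n}1/R_k=1,\qquad\sum\nolimits^*_{k\le n}R_k^{7+4a}x_k=\Sigma^{1/\gamma}.$$
Therefore $\Theta(n)\le\exp(C)\,(\Theta(1)+C\Sigma^{1/\gamma})\lesssim\Sigma^{1/\gamma}$. ∎

### 5.3 Proof of Theorem 3.1

It suffices to treat $\lambda$ and $\eta$.

**Step 1: Reduction to localized sums.** Let $G_Q=\mathbb E\widehat G_Q$ and $c_Q=\mathbb E\widehat c_Q$. Let $\Delta_Q$ be the sum of the absolute values of the entries of $\widehat G_Q-G_Q$ and $\widehat c_Q-c_Q$. By (A1), $G_Q\succeq c_-\int\chi\,\mathbf p\mathbf p^T$, which is a fixed positive definite matrix.

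Let $\beta_Q$ be the coefficient vector of the Taylor polynomial of $u\mapsto m(x_Q+hu)$ at $0$, of degree $\lceil s\rceil-1$. By (A2), its entries lie in $[-\mathcal K,\mathcal K]$ and the remainder is $O(h^s)$ on $[0,1]^d$. Thus $|G_Q\beta_Q-c_Q|\lesssim h^s$. The definition of $\widehat\beta_Q$ then gives $|G_Q\widehat\beta_Q-c_Q|\lesssim h^s+\Delta_Q$. It follows that $|\widehat\beta_Q-\beta_Q|\lesssim h^s+\Delta_Q$, and so $|\widehat m_n-m|\lesssim h^s+\Delta_Q$ on $Q$.

Up to a constant factor, each entry of $nh^d(\widehat G_Q-G_Q)$ or of $nh^d(\widehat c_Q-c_Q)$ is the sum $T_Q$ of an $h$-family. Since $\mu(Q)\le c_+h^d$, we obtain
$$\mathbb E\|\widehat m_n-m\|_{L^1(\mu)}\lesssim h^s+\frac1n\sup_f\sum_Q\mathbb E|T_Q|,\tag{5.12}$$
$$\mathbb E\|\widehat m_n-m\|^2_{L^2(\mu)}\lesssim h^{2s}+\frac1{n^2h^d}\sup_f\sum_Q\mathbb ET_Q^2,\tag{5.13}$$
where the suprema are over $h$-families.

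**Step 2: The case $\lambda$.** Set $\delta=n^{-1/e_\psi}$, so that $\delta\le h^s<2^s\delta$. For any $a'>0$, the function $b_{a'}$ is a power of $k$ on each side of $k=h^{-(d+2)/a'}$. If $e_\psi\ge e_1(a')$, it follows that
$$\max_{1\le k\le n}b_{a'}(k)\le\max\big\{1,\ h^{d-(d+2)/a'},\ n^{1-a'}h^{-2}\big\}\le n\delta^2h^d.\tag{5.14}$$
The three comparisons in the last inequality use, in order,
$$e_\psi\ge2+\frac ds,\qquad e_\psi\ge2+\frac{d+2}{a's},\qquad e_\psi\ge\frac2{a'}+\frac{d+2}{a's}.$$
Take $a'=a$. If $a\notin\{1,1+2/d\}$, both powers in $b_a$ have nonzero exponents, so $\sum^*_{k\le n}b_a(k)$ is bounded by a constant times its largest term. Otherwise we lose a factor of order $\log n$. Proposition 5.1, (5.13) and (1.1) give the result.

**Step 3: The case $\eta$ with $a\ge1$.** Take $\tau=2n$. Then $|T_Q|\le\tau$, so $T_Q^2\le\frac32H(T_Q)$. Also $k^{-a}\omega(k)\le k^{1-a}\le1$. By Proposition 5.4 and (5.14) with $a'=2a$,
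$$\sum_Q\mathbb ET_Q^2\lesssim n^2\delta^2h^d(\log n)^c .$$
If $a>a^*$, then $\overline b(k)\le k^{1-2ad/(d+2)}+k^{1-a}$ decays like a power of $k$. In that case $\sum_Q\mathbb ET_Q^2\lesssim n\le n^2\delta^2h^d$. We conclude by (5.13) and (1.1).

**Step 4: The case $\eta$ with $a<1$.** Take $\tau=n\delta h^d$. By (5.14) with $a'=2a$, we have $\tau\delta\ge1$, so $\tau\ge1$. The function $k^{-a}\omega(k)$ is a power of $k$ on each of the intervals delimited by $\tau$ and $\tau h^{-d}$, and it decreases on the last one. Hence
$$\max_{k\ge1}k^{-a}\omega(k)\le\max\big\{1,\ \tau^{1-a},\ (n\delta)^{-a}\tau/h\big\}\le\tau\delta .$$
The last two comparisons use $e_\psi\ge1+\frac1a+\frac ds$ and $e_\psi\ge1+\frac1a+\frac1{as}$. Both follow from $e_\psi\ge e_2(a)$.

Together with (5.14), this gives $\overline b(k)\le2\tau\delta$ for all $k\le n$. By (5.4), $|x|\le\tau+\frac32H(x)/\tau$. Proposition 5.4 now yields
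$$\sum_Q\mathbb E|T_Q|\lesssim h^{-d}\tau+n\delta(\log n)^c\lesssim n\delta(\log n)^c .$$
The result follows from (5.12). ∎

### 5.4 Proof of Theorem 3.2

It suffices to treat $\theta$ and $\kappa$. Since the minimax risk is nonincreasing in $n$, we may assume that $n$ is large. We use Assouad's hypercube method [3], see also [23].

**Step 1: The hypercube.** Fix a smooth function $\zeta\not\equiv0$ with compact support in $(0,1)^d$, such that $|\zeta|\le1$ and $\int\zeta=0$. For a scale $h$ and $\nu\in\{-1,1\}^{\mathcal Q_h}$, set
$$\zeta_\nu(x)=\sum_Q\nu_Q\,\zeta\big((x-x_Q)/h\big).$$
For a small enough constant $c_1>0$ and $\delta=c_1h^s$, all the functions $\delta\zeta_\nu$ belong to $\mathcal C^{s,\mathcal K}$.

For $|g|\le1$, let $P[g]$ be the law of $(X,Y)$ with $X$ uniform, $Y\in\{-1,1\}$ and $\mathbb E[Y\mid X]=g(X)$. The map $g\mapsto P[g]$ is affine. Let $\mathcal W$ be the Wasserstein distance of order one on $\mathcal Z$. If $g-g'$ has zero integral on every cube of $\mathcal Q_h$, then
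$$\mathcal W(P[g],P[g'])\le h\int|g-g'|.\tag{5.15}$$
Indeed, the two laws give the same mass to each set $Q\times\{y\}$. So the mass on which they differ can be transported inside these sets, which have diameter $h$.

**Step 2: Processes with a hidden state.** Let $\pi$ be a law on a state space, let $(P_w)$ be a Markov kernel from that space to $\mathcal Z$, and let $k\ge1$ be real. Let $(W_t)$ be the stationary chain that, at each step, is redrawn from $\pi$ with probability $1/k$ and otherwise keeps its value. Given this chain, let the $Z_t$ be independent with laws $P_{W_t}$. Then $(Z_t)$ is stationary with marginal $\int P_w\,\pi(dw)$. It is ergodic because the chain regenerates.

With the notation of Definition 2.1, put $G_1(w)=\mathbb E[g_1\mid W_{s_u}=w]$ and $G_2(w)=\mathbb E[g_2\mid W_{t_1}=w]$. The Markov property gives
$$\operatorname{Cov}(g_1,g_2)=(1-1/k)^{t_1-s_u}\operatorname{Cov}_\pi(G_1,G_2).$$
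Start two chains at $w$ and $w'$, with the same redrawing times and the same new states. Couple the observations optimally before the first redrawing, and identically afterwards. This gives
$$|G_2(w)-G_2(w')|\le v\operatorname{Lip}(g_2)\,\mathcal W(P_w,P_{w'}).$$
By reversibility, the same bound holds for $G_1$ with $u\operatorname{Lip}(g_1)$. Hence the process has coefficients $\Delta(1-1/k)^r$ in the following two situations.

(i) Suppose that $\pi$ gives mass $1-\delta$ to a state $o$, and that $\mathcal W(P_w,P_o)\le D$ for all $w$. Then $|\operatorname{Cov}_\pi(G_1,G_2)|\le2\,\mathbb E_\pi|G_2-G_2(o)|$. So $\theta$-weak dependence holds with $\Delta=2\delta D$.

(ii) Suppose that $\pi$ is a product law on $\{-1,1\}^{\mathcal Q_h}$, and that changing one coordinate of $w$ moves $P_w$ by at most $D$ in $\mathcal W$. The Efron–Stein inequality [15] gives $\operatorname{Var}_\pi(G_2)\le h^{-d}(v\operatorname{Lip}(g_2)D)^2$, and likewise for $G_1$. Also $\operatorname{Var}_\pi(G_1)\le1$. So $\kappa$-weak dependence holds with $\Delta=h^{-d}D^2$, and $\theta$-weak dependence holds with $\Delta=h^{-d/2}D$.

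Since $(1-1/k)^r\le\exp(-r/k)\le(ak/r)^a$, assumption (A3) is satisfied with
$$k=a^{-1}(c_0/\Delta)^{1/a},\tag{5.16}$$
provided that this number is at least $1$.

**Step 3: Four models.** In each model, the law $\pi_\nu$ of the state depends on $\nu$, the kernel does not, and the marginal law of $Z_0$ is $P[\delta\zeta_\nu]$. So (A1) and (A2) hold.

- **M1 (independent data).** Take $k=1$, $\pi_\nu=P[\delta\zeta_\nu]$ and $Z_t=W_t$.
- **M2 (repeated observation).** With probability $1-\delta$ the state is $o$, and $P_o=P[0]$. Otherwise the state is a point $w$ drawn from $P[\zeta_\nu]$, and $P_w$ is the point mass at $w$. Case (i) applies with $D=2$.
- **M3 (rare regime).** With probability $1-\delta$ the state is $o$, and $P_o=P[0]$. Otherwise the state is $\nu$. For a sign vector $w$, $P_w=P[\zeta_w]$. By (5.15), case (i) applies with $D=h$.
- **M4 (persistent noise field).** Let $A=1$ or $A=2\delta$. The state is a sign vector with independent coordinates of means $\delta\nu_Q/A$, and $P_w=P[A\zeta_w]$. By (5.15), case (ii) applies with $D=2Ah^{d+1}$.

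In M1, M3 and M4, the inputs are i.i.d. uniform. In M2–M4, $k$ is given by (5.16).

Let $I$ be an upper bound for $1-\int\sqrt{d\pi_\nu\,d\pi_{\nu'}}$ when $\nu$ and $\nu'$ differ in one coordinate. Two signs with means $\pm b$ have Hellinger affinity $\sqrt{1-b^2}\ge1-b^2$, which gives $I$ in M1 and M4. In M2 and M3, the two laws coincide outside a set of mass $\delta h^d$ and $\delta$ respectively. In every case, $k/I$ is a constant multiple of $\delta^{-e}$, with $e$ as in the table.

| Model | Condition | $\Delta$ | $I$ | $e$ |
|---|---|---|---|---|
| M1 | $\theta,\kappa$ | not needed | $\delta^2h^d$ | $2+\frac ds$ |
| M2 | $\theta$ | $4\delta$ | $\delta h^d$ | $1+\frac1a+\frac ds$ |
| M3 | $\theta$ | $2\delta h$ | $\delta$ | $1+\frac1a+\frac1{as}$ |
| M4, $A=1$ | $\kappa$ | $4h^{d+2}$ | $\delta^2$ | $2+\frac{d+2}{as}$ |
| M4, $A=2\delta$ | $\kappa$ | $16\delta^2h^{d+2}$ | $1/4$ | $\frac2a+\frac{d+2}{as}$ |
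| M4, $A=1$ | $\theta$ | $2h^{1+d/2}$ | $\delta^2$ | $2+\frac{d+2}{2as}$ |
| M4, $A=2\delta$ | $\theta$ | $4\delta h^{1+d/2}$ | $1/4$ | $\frac1a+\frac{d+2}{2as}$ |

The largest $e$ among the $\kappa$ rows is $e_1(a)$. The largest among the $\theta$ rows is $\max\{e_1(2a),e_2(a)\}$.

**Step 4: Excess risk lower bound.** Choose a row with $e=e_\psi$, and let $h$ be the largest scale with $k/I\ge4n$. Then $\delta$ is of order $n^{-1/e_\psi}$. For $n$ large, we have $k\ge1$, $2\delta\le1$ and $I\le1/4$.

Let $\mathbb P_\nu$ be the law of $D_n$. The sample is generated from the redrawing times and the successive states by a kernel that does not depend on $\nu$. Given the redrawing times, these states are i.i.d. with law $\pi_\nu$. Their number $N$ has mean at most $1+n/k$. Since a kernel cannot decrease the Hellinger affinity, neighbouring vertices $\nu,\nu'$ satisfy
$$\int\sqrt{d\mathbb P_\nu\,d\mathbb P_{\nu'}}\ge\mathbb E(1-I)^N\ge1-(1+n/k)I\ge\tfrac12 .$$
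Le Cam's inequality [16], [23] states that $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$. Hence $\int\min(d\mathbb P_\nu,d\mathbb P_{\nu'})\ge1/8$.

Suppose that $\nu$ and $\nu'$ differ at the cube $Q$. For every classifier, the contributions of $Q$ to the excess risks under $\nu$ and $\nu'$ add up to $\delta h^d\int|\zeta|$. So their expectations under $\mathbb P_\nu$ and $\mathbb P_{\nu'}$ add up to at least $\frac18\delta h^d\int|\zeta|$. Averaging over $\nu$ and summing over the $h^{-d}$ cubes, we obtain
$$\max_\nu\mathbb E_\nu\,\mathcal E(\widehat g_n)\ge\frac\delta{16}\int|\zeta|\ge c\,n^{-1/e_\psi}.\qquad∎$$

### 5.5 Proof of Theorem 4.1

For the upper bound, set $Y_t=1$ and use (2.1) with $\widehat G_Q$ replaced by the fixed matrix $G=\int\chi\,\mathbf p\mathbf p^T$. We have
$$\mathbb E\widehat c_Q=\int\chi(u)\,\mathbf p(u)\,p(x_Q+hu)\,du=G\beta_Q+O(h^s),$$
where $\beta_Q$ is now the Taylor coefficient vector of the density. So (5.12) and (5.13) hold for $\widehat p_n-p$, with the Lebesgue measure in place of $\mu$. Propositions 5.1 and 5.4 apply with $c_+=\mathcal K$, and Steps 2–4 of Section 5.3 are unchanged.

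For the lower bound, let $P[g]$ denote the law with density $1+g$, for $|g|\le1$ and $\int g=0$. This map is affine and satisfies (5.15). Since $\mathcal K>1$, we have $1+\delta\zeta_\nu\in\mathcal C^{s,\mathcal K}$ for $c_1$ small. The values of $\Delta$ and $I$ in the table remain valid. In M1, this follows from $\sqrt{(1+\delta\zeta)(1-\delta\zeta)}\ge1-\delta^2$.

If $\nu$ and $\nu'$ differ at $Q$, the $L^1(Q)$ distances from any function to $1+\delta\zeta_\nu$ and to $1+\delta\zeta_{\nu'}$ add up to at least $2\delta h^d\int|\zeta|$. Step 4 of Section 5.4 then gives the result. ∎

## References

[1] Andrews, D. W. K. Non-strong mixing autoregressive processes. *J. Appl. Probab.* 21 (1984).

[2] Ango Nze, P., Bühlmann, P. and Doukhan, P. Weak dependence beyond mixing and asymptotics for nonparametric regression. *Ann. Statist.* 30 (2002).

[3] Assouad, P. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296 (1983).

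[4] Deb, N. and Mukherjee, D. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978 (2024).

[5] Dedecker, J., Doukhan, P., Lang, G., León, J. R., Louhichi, S. and Prieur, C. *Weak Dependence: With Examples and Applications.* Springer, 2007.

[6] Diop, M. L. and Kengne, W. Statistical learning for ψ-weakly dependent processes. Preprint (2022).

[7] Doukhan, P. and Louhichi, S. A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* 84 (1999).

[8] Doukhan, P. and Louhichi, S. Functional estimation of a density under a new weak dependence condition. *Scand. J. Statist.* 28 (2001).

[9] Halgryn, L., Langer, S., Meylahn, J. M. and Hahn, E. M. Beyond the independence assumption: finite-sample guarantees for deep Q-learning under τ-mixing. arXiv:2605.06373 (2026).

[10] Huber, P. J. Robust estimation of a location parameter. *Ann. Math. Statist.* 35 (1964).

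[11] Ibragimov, I. A. A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* 20 (1975).

[12] Kengne, W. Excess risk bound for deep learning under weak dependence. Preprint (2023).

[13] Kengne, W. and Wade, M. Deep learning for ψ-weakly dependent processes. *J. Statist. Plann. Inference* 232 (2024).

[14] Kengne, W. and Wade, M. Deep regression learning from dependent observations with minimum error entropy principle. arXiv:2603.11138 (2026).

[15] Efron, B. and Stein, C. The jackknife estimate of variance. *Ann. Statist.* 9 (1981).

[16] Le Cam, L. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1 (1973).

[17] Peligrad, M. Invariance principles for mixing sequences of random variables. *Ann. Probab.* 10 (1982).

[18] Ragache, N. and Wintenberger, O. Convergence rates for density estimators of weakly dependent time series. In *Dependence in Probability and Statistics*, Springer, 2006.

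[19] Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *Adv. Neural Inf. Process. Syst.* 20 (2007).

[20] Rio, E. *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, 2017.

[21] Schmidt-Hieber, J. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48 (2020).

[22] Stone, C. J. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10 (1982).

[23] Tsybakov, A. B. *Introduction to Nonparametric Estimation.* Springer, 2009.

[24] Viennet, G. Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* 107 (1997).

[25] Yang, Y. Minimax nonparametric classification. I. Rates of convergence. *IEEE Trans. Inform. Theory* 45 (1999).

[26] Yang, Y. Nonparametric regression with dependent errors. *Bernoulli* 7 (2001).
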